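\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem*{exmpc}{Example 2.1 (continued)}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{The growth rate of the maximum number of primal feasible bases
of minimum cost flow problems on acyclic tournament graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a unimodular integer program with a generic cost, the standard pairs
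of the initial ideal are the dual feasible bases, and their number
measures the size of the algebraic approach to the program. Ishizeki,
Nakayama and Imai studied this number for uncapacitated minimum cost
flows on the acyclic tournament graph with $d$ vertices. They found that
its maximum for the primal problem is a Catalan number. For the dual
problem, where it counts primal feasible bases, they gave the lower bound
$\Omega(2^{\lfloor d/6\rfloor})$. In this paper we show that the maximum
for the dual problem, over generic supply vectors, is
$(\gamma d)^d e^{o(d)}$. The constant $\gamma$ is determined by the
solvability threshold of three explicit integral equations, and we prove
$0.590<\gamma<0.596$. We also give sharp lower bounds for every
unimodular matrix of rank $r$ with $\beta$ bases: some generic right-hand
side has at least $\beta/2^r$ feasible bases, and the product of the
maximum numbers of primal and dual feasible bases is at least $\beta$.
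The growth rate is obtained in two steps. A weighted volume inequality
replaces the maximum by an average over random supplies, and a
conservation law reduces the generating function of this average to
functions on an interval.
\end{abstract}

\section{Introduction}
The standard pairs of an initial ideal of a toric ideal describe the
optimal solutions of an integer program for all right-hand sides at
once~\cite{HT}. Their number is called the {\em arithmetic degree}.
Ishizeki, Nakayama and Imai~\cite{INI} examined it for unimodular
matrices, where standard pairs are dual feasible bases and the maximum
arithmetic degree is the normalized volume of a polytope. Their main
example is the minimum cost flow problem on the acyclic tournament graph
$G_d$. For the primal problem the maximum is the Catalan number
$\frac1d\binom{2(d-1)}{d-1}$ \cite[Theorem 4.15]{INI}. For the dual
problem the standard pairs are the primal feasible spanning trees, and
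they proved that every feasible generic supply vector has
$\Omega(2^{\lfloor d/6\rfloor})$ of these \cite[Theorem 5.7]{INI}.

We ask for the dual counterpart of the Catalan number, that is, for the
maximum number $N_d$ of primal feasible bases over generic supply
vectors. It is also the largest number of vertices of an uncapacitated
flow polytope on an acyclic network with $d$ vertices and no parallel
arcs. Our results concern this worst case, and not the minimum over
supply vectors.

For complete bipartite networks the corresponding question is classical.
Klee and Witzgall~\cite{KW} and Bolker~\cite{Bol} showed that the maximum
is attained at or near the central transportation polytope. For $G_d$,
the flow polytopes with a single demand vertex are well
understood~\cite{MMR,Dug}, and the generic ones have $(d-1)!$ vertices.
With Cayley's formula this gives $(d-1)!\le N_d\le d^{d-2}$, which places
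$N_d^{1/d}/d$ asymptotically between $1/e$ and $1$. We know of no
published bound that narrows this range. (The abstract of the later
article~\cite{NII} announces a bound for the dual case; we have not seen
its full text.) Our main theorem states that $N_d^{1/d}/d$ converges,
identifies the limit $\gamma$, and shows that $\gamma=0.59\ldots$\,. Thus
the largest proportion of the spanning trees of $G_d$ that one generic
supply vector makes feasible is $(\gamma+o(1))^d$. In the worst case the
list of standard pairs is exponential for the primal problem, but for the
dual problem it is longer than $1.6^d\,d!$ when $d$ is large.

The plan of the paper is the following. Section 2 recalls the relation
among feasible bases, standard pairs and volumes, and proves a weighted
form of it (Lemma~\ref{lem:weight}). Section 3 gives sharp lower bounds
on the maximum arithmetic degree of any unimodular matrix
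(Theorems~\ref{thm:half} and~\ref{thm:product}). For networks they extend
an inequality of Bandekar et al.~\cite{BCM} from Eulerian digraphs to all
connected digraphs (Corollary~\ref{cor:network}). In Section 4 we turn to
$G_d$ and prove the main result (Theorem~\ref{thm:main}).
Table~\ref{tab:summary} shows the primal and dual statements together.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}
\hline
 & Primal problem & Dual problem\\ \hline\hline
Standard pairs & Dual feasible bases & Primal feasible bases\\ \hline
Unimodular, $r\times n$, $\beta$ bases
 & $\ge\beta/2^{n-r}$ (sharp) & $\ge\beta/2^{r}$ (sharp)\\ \hline
$G_d$, in \cite{INI} & $\frac1d\binom{2(d-1)}{d-1}$
 & $\Omega(2^{\lfloor d/6\rfloor})$\\ \hline
$G_d$, in this paper & &
 $(\gamma d)^de^{o(d)}$, \ $\gamma=0.59\ldots$\\ \hline
\end{tabular}
\caption{Maximum number of standard pairs over generic data.}
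\label{tab:summary}
\end{table}

\section{Feasible bases and standard pairs}
Let $A=(a_1\ \cdots\ a_n)\in\ZZ^{r\times n}$ have rank $r$, where
$0<r<n$. We always assume that $A$ is {\em unimodular}, which here means
that its maximal minors lie in $\{0,\pm1\}$. Let $\beta(A)$ be the number
of bases $B\subseteq[n]$. We write $x_B(b)\in\RR^n$ for the solution of
$Ax=b$ supported in $B$. It is linear in $b$, and it is integral when $b$
is. The vector $b$ is {\em generic} if $x_B(b)$ has support exactly $B$
for every basis $B$. Put
\[
\F(b):=\{B \mid x_B(b)\ge0\},\qquad
p(A):=\max\{|\F(b)| \mid b\mbox{ generic}\}.
\]
The all-ones vector is denoted by $\one$, and $\NN$ contains $0$.

Up to row operations and the order of columns, $A=(M\ I)$. The matrix of
the dual problem is then $A^*=(a_1^*\ \cdots\ a_n^*):=(I\ {-M\T})$. It is
unimodular, its bases are the complements of those of $A$, and its kernel
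is the row space of $A$. The reduced cost of $c$ at $B$ is the basic
solution of $A^*y=A^*c$ for $[n]\setminus B$. Hence $q(A):=p(A^*)$ is the
maximum number of dual feasible bases of $A$ over generic costs.

By \cite[Lemmas 2.5 and 3.1]{INI}, $q(A)$ and $p(A)$ are the maximum
arithmetic degrees of the monomial initial ideals of the toric ideals
$I_A$ and $I_{A^*}$, respectively. By \cite[Theorem 3.3]{INI}, which is
attributed there to Hibi and Ohsugi,
\begin{equation}\label{eq:vol}
q(A)=r!\,\vol\conv(0,a_1,\ldots,a_n).
\end{equation}

For a connected loopless digraph on $d$ vertices we take the incidence
matrix, with column $e_i-e_j$ for the arc $(i,j)$, and delete its first
row. Then $r=d-1$ and the bases are the spanning trees. We identify a
right-hand side with a {\em supply vector} $b\in\RR^d$ of coordinate sum
zero. The graph $G_d$ has the arcs $(i,j)$ with $1\le i<j\le d$.

\begin{exmp}
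For $G_3$, with arcs $(1,2),(1,3),(2,3)$, we may take $A^*=(1\ {-1}\ 1)$.
A generic $b$ is feasible when $b_1>0>b_3$. Its feasible trees are
$\{(1,2),(2,3)\}$ and one more, namely $\{(1,3),(2,3)\}$ if $b_2>0$ and
$\{(1,2),(1,3)\}$ if $b_2<0$. Here $\beta(A)=3$ and $p(A)=q(A)=2$.
\end{exmp}

The next lemma is the triangulation argument behind \eqref{eq:vol},
applied after rescaling the columns. For $w\in\RR_{>0}^n$ put
$w^B:=\prod_{j\in B}w_j$.

\begin{lem}\label{lem:weight}
Let $w\in\RR^n_{>0}$ be such that $Aw$ is generic. Then
$\sum_{B\in\F(b)}w^B\le\sum_{B\in\F(Aw)}w^B$ for every generic $b$. In
particular,
\begin{equation}\label{eq:near}
|\F(Aw)|\ \ge\ \left(\frac{\min_jw_j}{\max_jw_j}\right)^{r}p(A).
\end{equation}
\end{lem}

\begin{proof}
Let $Q:=\{A^*y\mid y\ge0,\ w\cdot y\le1\}$. For a basis $B$, let
$Q_B\subseteq Q$ be the simplex with vertices $0$ and $a_j^*/w_j$
$(j\notin B)$. Its normalized volume is $w^B/(w_1\cdots w_n)$. It is
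enough to show that the simplices $Q_B$ with $B\in\F(b)$ have disjoint
interiors, and that those with $B\in\F(Aw)$ cover $Q$.

Suppose that $B,B'\in\F(b)$ and that the interiors of $Q_B$ and $Q_{B'}$
meet. Then $A^*y=A^*y'$ for some $y,y'\ge0$ with supports
$[n]\setminus B$ and $[n]\setminus B'$. Since $y-y'$ is in the row space
of $A$,
\[
0=(y-y')\cdot(x_B(b)-x_{B'}(b))=-y\cdot x_{B'}(b)-y'\cdot x_B(b).
\]
So $y\cdot x_{B'}(b)=0$, and genericity gives $B'=B$.

Now let $v\in Q$. The program $\min\{w\cdot y\mid A^*y=v,\ y\ge0\}$ has a
basis $[n]\setminus B$ that is both primal and dual feasible. The optimal
value is at most $1$, so $v\in Q_B$. The reduced cost is non-negative, is
supported in $B$, and differs from $w$ by an element of $\ker A$. Thus it
equals $x_B(Aw)$, and $B\in\F(Aw)$.
\end{proof}

By \eqref{eq:near}, every generic $b$ close enough to $A\one$ attains
$p(A)$. For transportation problems this is the result of
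\cite{KW,Bol} mentioned above.

\section{Lower bounds for unimodular programming}
The method of the first theorem is to take the lattice points in a
translate of half of a symmetric polytope. It is due to Borisov and
Hua~\cite{BH} and was used with an averaging step by Efimov~\cite{Efi},
in both cases to construct exceptional collections of line bundles on
toric stacks. The half zonotope also occurs in the work of
Beukers~\cite{Beu} on hypergeometric systems. We show what the method
gives for linear programs, using only Brion's
theorem~\cite[Chapter VIII]{Bar}. That theorem says that the generating
function of the lattice points of a pointed rational polyhedron is, as a
rational function, the sum of those of its tangent cones at the vertices.

\begin{thm}\label{thm:half}
Every unimodular $A$ satisfies $p(A)\ge\beta(A)/2^{r}$ and
$q(A)\ge\beta(A)/2^{n-r}$. The first inequality is strict if
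$A\one\ne0$.
\end{thm}

\begin{proof}
The second inequality is the first one for $A^*$. Consider the open
zonotope
\[
Z:=\{A\xi+\xi_0A\one\mid \xi\in(0,\tfrac12)^n,\ \xi_0\in(0,\tfrac12)\}.
\]
The volume of a zonotope is the sum of the absolute maximal minors of its
generators. So $\vol Z\ge\beta(A)/2^r$, strictly if $A\one\ne0$. By
averaging, some translate of $Z$ contains a set $W$ of at least $\vol Z$
lattice points. We show that $|W|\le p(A)$.

Each $u\in W-W$ has the form $A\xi+\xi_0A\one$ with
$|\xi_0|,\ldots,|\xi_n|<\frac12$. Hence $(\xi_0+\frac12)A\one-u$ lies in
the open set $A((0,1)^n)$. Fix a rational generic $b$ close enough to
$A\one$. Then for every $u\in W-W$ there are rational $\tau>0$ and
$\theta\in(0,1)^n$ with $\tau b-u=A\theta$. The polyhedron
\[
\{x\mid Ax=u,\ x\ge-\theta\}=\{x\mid Ax=\tau b,\ x\ge0\}-\theta
\]
is non-empty, and its lattice points are the $x\in\NN^n$ with $Ax=u$. Its
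vertices are indexed by $\F(b)$. The tangent cone at $B$ is given by
$Ax=u$ and $x_j\ge-\theta_j$ $(j\notin B)$. By unimodularity the lattice
points of this cone form the set
$x_B(u)+\sum_{j\notin B}\NN\,(e_j-x_B(a_j))$. Brion's theorem gives
\[
\chi_u(t):=\sum_{x\in\NN^n,\ Ax=u}t^x
=\sum_{B\in\F(b)}\frac{t^{x_B(u)}}
{\prod_{j\notin B}\bigl(1-t^{e_j-x_B(a_j)}\bigr)}.
\]
Since $x_B$ is linear, the matrix $(\chi_{u-v}(t))_{u,v\in W}$ is a sum
of $|\F(b)|$ matrices of rank one. On the other hand, the series converge
for $t\in(0,1)^n$, and the matrix tends to the identity as $t\to0$.
Therefore $|W|\le|\F(b)|$.
\end{proof}

Both bounds are sharp. If $A=(A_0\ {-A_0})$, then each basis of $A_0$
gives $2^r$ bases of $A$, and exactly one of them is feasible for a
generic $b$. So $A$ attains the first bound and $A^*$ attains the second.
Among networks there are no other cases of equality in the first bound.

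\begin{cor}\label{cor:network}
Let a connected loopless digraph have $d$ vertices and $\beta>1$ spanning
trees. The maximum number of feasible trees over generic supply vectors
is at least $\beta/2^{d-1}$. Equality holds if and only if, for all $i$
and $j$, there are as many arcs from $i$ to $j$ as from $j$ to $i$.
\end{cor}

\begin{proof}
Only the necessity of the condition remains. Equality forces $A\one=0$,
so the digraph is Eulerian. Every generic $b$ is then a positive multiple
of $Aw$ with $w$ arbitrarily close to $\one$, and $|\F(b)|=p(A)$ by
\eqref{eq:near}. If $b_2,\ldots,b_d>0$, the feasible trees are the
arborescences directed to the vertex $1$. By \cite[Theorem 3.6]{BCM}, a
connected Eulerian digraph has at least $\beta/2^{d-1}$ arborescences
with a given root, with equality only under the stated condition.
\end{proof}

The primal and dual maxima also cannot both be small.

\begin{thm}\label{thm:product}
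Every unimodular $A$ satisfies $p(A)\,q(A)\ge\beta(A)$.
\end{thm}

\begin{proof}
The degree of the affine variety $V(I_A)\subseteq\CC^n$ is the normalized
volume in \eqref{eq:vol} \cite[Theorem 4.16]{Stu}. Thus $V(I_A)$ and
$V(I_{A^*})$ have degrees $q(A)$ and $p(A)$. Their common points with no
zero coordinate are the characters of the group
\[
\ZZ^n/(\ker_\ZZ A+\ker_\ZZ A^*)
=\ZZ^n/(\ker_\ZZ A+A\T\ZZ^r)\cong\ZZ^r/AA\T\ZZ^r.
\]
Its order is $\det(AA\T)=\beta(A)$ by the Cauchy--Binet formula. So the
intersection has at least $\beta(A)$ isolated points. By B\'ezout's
inequality \cite[Example 8.4.2]{Ful}, its number of irreducible
components is at most the product of the degrees.
\end{proof}

Equality holds for a circuit with $m$ forward and $m$ backward arcs,
where $p(A)=2$, $q(A)=m$ and $\beta(A)=2m$.

\section{The maximum arithmetic degree of dual minimum cost flow problems}
From now on the network is $G_d$. A supply vector is generic when no
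non-empty proper subset of its coordinates has sum zero. We write
$N(b):=|\F(b)|$, and $N_d$ for the maximum of $N(b)$ over generic
$b\in\RR^d$. Corollary~\ref{cor:network} already shows that
\[
N_d>d^{d-2}/2^{d-1}\qquad(d\ge3).
\]

We remark that $N_d$ bounds the number of vertices of every uncapacitated
flow polytope on an acyclic network with $d$ vertices and no parallel
arcs. Such a polytope is a face of a flow polytope of $G_d$. If $b$ is
not generic, replace it by a generic $b+A\varepsilon$ with a small
positive vector $\varepsilon$. Each old vertex is the unique optimum for
some cost, and an optimal basis of the perturbed problem is also an
optimal basis for $b$. So the number of vertices does not decrease.

To state the main theorem, we write
$(f*h)(s):=\int_0^sf(u)h(s-u)\,du$.

\begin{defn}
For non-negative functions $h,f,k$ on $[0,1]$, put
$H(s):=1+\int_0^sh(u)\,du$ for $s\ge0$ and $H(s):=0$ for $s<0$. Define
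functions on $[0,1]$ by
\begin{align*}
\Phi_1(s)&:=f(s)+(f*h)(s),\\
\Phi_2(s)&:=H(1-s)+\int_s^1H(u-s)\,k(u)\,du,\\
\Phi_3(s)&:=H(s)+\int_0^1\bigl[H(1-|s-u|)-H(1-s-u)\bigr]k(u)\,du.
\end{align*}
Let $z_*$ be the supremum of the numbers $z\ge0$ for which the system
\begin{equation}\label{eq:sys}
h=z\,\Phi_1,\qquad f=\Phi_2,\qquad k=z\,\Phi_3
\end{equation}
has a solution in non-negative continuous functions.
\end{defn}

\begin{thm}\label{thm:main}
Let $\gamma:=1/(2ez_*)$.
\begin{enumerate}
\item[(i)] $N_d=(\gamma d)^de^{o(d)}$ as $d\to\infty$.
\item[(ii)] $3.21\le1/z_*\le3.24$. In particular, $0.590<\gamma<0.596$.
\end{enumerate}
\end{thm}

Let $\delta_a$ denote the unit mass at $a$. The bracket in $\Phi_3$ is
the measure of the interval $(1-s-u,\,1-|s-u|]$ under
$\delta_0+h(v)\,dv$. With this reading, the $\Phi_i$ are defined for
measurable functions with values in $[0,\infty]$, and they are monotone
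in $(h,f,k)$.

The system \eqref{eq:sys} has a unique solution in formal power series
$h=\sum h_mz^m$, $f=\sum f_mz^m$, $k=\sum k_mz^m$. Indeed $h_m$ and $k_m$
are determined by the coefficients of lower order, and then so is $f_m$.
All coefficients are polynomials in $s$ that are non-negative on $[0,1]$.
The first terms are
\begin{equation}\label{eq:first}
\begin{aligned}
h&=z+(2-s)z^2+(3+2s-\tfrac52s^2)z^3+\cdots,\\
f&=1+(2-2s)z+(3-2s-s^2)z^2+\cdots,\qquad k=z+2sz^2+\cdots.
\end{aligned}
\end{equation}

\subsection{A generating function for feasible trees}
We first show that $h_m$ counts feasible trees, on average over supply
vectors whose coordinates after the first are decreasing.

\begin{prop}\label{prop:gf}
Let $m\ge1$. Give the simplex $1>b_2>\cdots>b_{m+1}>-1$ the measure
$N(b)\,db_2\cdots db_{m+1}$, where $b_1:=-(b_2+\cdots+b_{m+1})$. Then the
image of this measure under $b_1$ has density $h_m$ on $[0,1]$.
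\end{prop}

\begin{exmpc}
Under Lebesgue measure on $1>b_2>b_3>-1$, the density of $b_1$ at
$s\in(0,1)$ is $(2-s)/2$. Since $N(b)=2$ there, we get $h_2=2-s$, as in
\eqref{eq:first}.
\end{exmpc}

Take a tree with root $0$ and other vertices $1,\ldots,m$, and give each
vertex $v$ a label $x_v\in[-1,1]$. Let $S_v$ be the sum of the labels of
$v$ and its descendants. We call the labeling {\em admissible} if
$S_v\,(x_v-x_{v'})>0$ for every non-root vertex $v$ with parent $v'$. For
$x\in[-1,1]$ and $\lambda\in\CC$ define the formal series in $z$
\[
T(x):=\sum_{m\ge0}\frac{z^{m+1}}{m!}\sum_{\rm trees}\
\int_{{\rm admissible},\ x_0=x}e^{\lambda S_0}\,dx_1\cdots dx_m.
\]
Write $T=T_++T_-$, where $T_+$ is the contribution of $S_0\ge0$ and $T_-$
that of $S_0<0$. Analytic statements below are meant coefficient by
coefficient in $z$. The coefficients are entire in $\lambda$. Uniformly
in $x$, those of $T_+$ are bounded for ${\rm Re}\,\lambda\le0$, and those
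of $T_-$ are bounded for ${\rm Re}\,\lambda\ge0$.

Deleting the root leaves a set of admissibly labeled rooted trees. Each
has either a positive sum and a root label above $x$, or a negative sum
and a root label below $x$. The exponential formula gives
\begin{equation}\label{eq:T}
T(x)=\frac{ze^{\lambda x}}{\phi(x)\psi(x)},\qquad
\phi(x):=\exp\Bigl(-\int_x^1T_+\Bigr),\quad
\psi(x):=\exp\Bigl(-\int_{-1}^xT_-\Bigr).
\end{equation}
A bar denotes the substitution $\lambda\mapsto-\lambda$. Put
$E:=\phi(-1)$. Negating all labels preserves admissibility, so
$\psi(1)=\overline E$. The next lemma eliminates the variable $x$. Its
proof begins with the Liouville argument familiar from the Wiener--Hopf
method.

\begin{lem}\label{lem:wronsk}
Let $D(x):=T_+(x)-\overline{T_+}(x)-\lambda$. Then
\begin{equation}\label{eq:key}
D(1)\,(1-E\overline E)=z\,(e^{-\lambda}\overline E-e^{\lambda}E).
\end{equation}
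\end{lem}

\begin{proof}
By \eqref{eq:T}, $T$ is Lipschitz in $x$, and almost everywhere
$T'=(\lambda-T_++T_-)T=\lambda T-T_+^2+T_-^2$. Integrating and separating
the two signs, we obtain
\begin{align*}
L(x)&:=T_+(x)-T_+(-1)+\int_{-1}^x(T_+^2-\lambda T_+)\\
&\phantom{:}=-T_-(x)+T_-(-1)+\int_{-1}^x(T_-^2+\lambda T_-).
\end{align*}
The first expression is $O(1+|\lambda|)$ in the closed left half-plane,
and the second is $O(1+|\lambda|)$ in the closed right half-plane. By
Liouville's theorem $L(x)$ is affine in $\lambda$. When the root label is
also integrated, $S_0=0$ is a null set, so $\int_{-1}^xT_+\to0$ as
$\lambda\to-\infty$. Hence $L(x)=o(|\lambda|)$ in that direction, and
$L(x)$ does not depend on $\lambda$.

The equality $L=\overline L$ reads
$D(x)-D(-1)=-\int_{-1}^x(T_++\overline{T_+})D$. Thus $D$ is Lipschitz.
Since $\phi'=T_+\phi$, the product $D\phi\overline\phi$ is constant in
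$x$, and its value is $D(1)$. Together with \eqref{eq:T} this gives
\[
\Bigl(\frac{\psi}{\phi}\Bigr)'=-T\,\frac\psi\phi
=-z\,\frac{e^{\lambda x}}{\phi^2},\qquad
\Bigl(\frac{e^{\lambda x}\overline\phi}{\phi}\Bigr)'
=-D\,\frac{e^{\lambda x}\overline\phi}{\phi}
=-D(1)\,\frac{e^{\lambda x}}{\phi^2}.
\]
Integrating both equations over $[-1,1]$ and comparing them, we get
\[
D(1)\,(\overline E-1/E)=z\,(e^\lambda-e^{-\lambda}\overline E/E).
\]
Multiplication by $-E$ gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gf}]
For a compactly supported function or measure $g$ on $\RR$, write
$\hat g:=\int e^{\lambda s}g(s)\,ds$ and $\check g(s):=g(-s)$.
Convolutions in this proof are taken on $\RR$, and equalities of
functions hold almost everywhere. Each coefficient of $\int_{-1}^1T_+$ is
the transform of an integrable function with compact support in
$[0,\infty)$. So we can define series $f,h,\sigma$ of compactly supported
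integrable functions by
\[
E=1-z\hat f,\qquad 1/E=1+\hat h,\qquad 1-E\overline E=\hat\sigma.
\]
Here $f$ and $h$ vanish on $(-\infty,0)$, and $\sigma$ is even and has no
constant term. We will show that $f$ and $h$ agree on $[0,1]$ with the
formal solution of \eqref{eq:sys}, which justifies the notation.

By \eqref{eq:T},
\begin{equation}\label{eq:T1}
T(1)=ze^\lambda/\overline E=ze^\lambda\bigl(1+\hat h(-\lambda)\bigr).
\end{equation}
Let the root have label $1$, and rename the vertices $1,\ldots,m+1$ in
decreasing order of their labels. Call the non-root labels
$b_2>\cdots>b_{m+1}$. In the basic solution of a tree for $b$, the net
flow from $v$ to its parent $v'$ is $S_v$. The arc of $G_{m+1}$ is
directed from $v$ to $v'$ exactly when $v$ has the larger label. So, for
generic $b$, the admissible trees are the feasible trees. The sorting
cancels the factor $1/m!$, and the total sum of the labels is $1-b_1$. By
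\eqref{eq:T1}, the density in the proposition is therefore the
coefficient of $z^m$ in $h$.

It remains to derive \eqref{eq:sys}. The identity $E\cdot(1/E)=1$ gives
$h=z(f+f*h)$, which is the first equation. The identity
$\hat\sigma/\overline E=1/\overline E-E$ gives
\begin{equation}\label{eq:f}
zf(s)=\sigma(s)+\int_0^\infty h(v)\,\sigma(s+v)\,dv\qquad(s>0).
\end{equation}
By \eqref{eq:T1}, $T_+(1)=z\hat\alpha$, where $\alpha$ is the measure
$\delta_1+h(1-v)\,dv$ on $[0,1]$. The transform of the distributional
derivative $\sigma'$ is $-\lambda\hat\sigma$. Hence \eqref{eq:key}
implies
\begin{equation}\label{eq:sigma}
\sigma'+z\,(\alpha-\check\alpha)*\sigma=-z\delta_1+z^2f(\,\cdot-1)
\qquad\mbox{on }(0,\infty).
\end{equation}

We claim that $\sigma$ vanishes outside $[-1,1]$. Assume this modulo
$z^m$. For $s>1$ we then have, modulo $z^m$,
\[
(\check\alpha*\sigma)(s)=0,\qquad
(\alpha*\sigma)(s)=\sigma(s-1)+\int_0^1h(v)\,\sigma(s-1+v)\,dv=zf(s-1),
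\]
where the last step is \eqref{eq:f}. By \eqref{eq:sigma}, $\sigma'=0$ on
$(1,\infty)$ modulo $z^{m+1}$. The coefficients of $\sigma$ are even and
compactly supported, so the claim follows by induction.

Let $k$ be the restriction of $(\alpha-\check\alpha)*\sigma$ to $(0,1)$,
and let $\nu:=\delta_1+k(u)\,du$. By the claim and \eqref{eq:sigma},
$-\sigma'=z\nu$ on $(0,\infty)$. In other words,
\begin{equation}\label{eq:layer}
\sigma=z\int 1_{(-u,u)}\,\nu(du).
\end{equation}
Substituting this in \eqref{eq:f} gives
$f(s)=\int H(u-s)\,\nu(du)=\Phi_2(s)$ for $0<s<1$. Finally, for
$0<u\le1$ and almost all $s\in(0,1)$,
\[
\bigl((\alpha-\check\alpha)*1_{(-u,u)}\bigr)(s)
=\alpha\bigl((|s-u|,\,s+u)\bigr)=H(1-|s-u|)-H(1-s-u).
\]
This equals $H(s)$ when $u=1$. So \eqref{eq:layer} and the definition of
$k$ give $k=z\Phi_3$.
\end{proof}

\subsection{The growth rate}
We next show that the average in Proposition~\ref{prop:gf} has the same
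exponential growth as the maximum. First, the maximum is stable around
the supply vector whose coordinates form an arithmetic progression.

\begin{lem}\label{lem:stable}
Let $d\ge3$, and let $b$ be a generic supply vector such that
$|b_i-(d+1-2i)/d|\le\varepsilon<\frac12$ for all $i$. Then
$N(b)\ge\bigl(\frac{1-2\varepsilon}{1+2\varepsilon}\bigr)^{d-1}N_d$.
\end{lem}

\begin{proof}
Put $\eta_i:=b_i-(d+1-2i)/d$ and $w_{ij}:=(1+\eta_i-\eta_j)/d$ for $i<j$.
Since $\sum_j\eta_j=0$, we have
$\sum_{j>i}w_{ij}-\sum_{j<i}w_{ji}=b_i$. Thus $b=Aw$, and \eqref{eq:near}
applies.
\end{proof}

Let $J_m:=\int_0^{1/2}h_m(s)\,ds$, and let $\|\cdot\|$ be the maximum
norm on $[0,1]$.

\begin{lem}\label{lem:compare}
For large $m$,
\[
e^{-O(\sqrt{m\log m})}\,\frac{2^m}{m!}\,N_m\ \le\ J_m\ \le\ \|h_m\|
\ \le\ \frac{2^m}{m!}\,N_{m+1}.
\]
\end{lem}

\begin{proof}
The simplex in Proposition~\ref{prop:gf} has volume $2^m/m!$. A uniform
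point of it is obtained by sorting $m$ independent uniform variables on
$[-1,1]$. The probability density of $b_1$ is at most $1$, which gives
the last inequality. The middle one is clear.

The density of $b_1$ is symmetric and unimodal, and
$\Pr(|b_1|\le\sqrt m)\ge\frac23$ by Chebyshev's inequality. Hence
$\Pr(0<b_1<1/m)\ge\frac13m^{-3/2}$. Let
$\varepsilon:=\sqrt{(\log m)/m}$. By the Dvoretzky--Kiefer--Wolfowitz
inequality~\cite{Mas}, the empirical distribution function of the $m$
variables is everywhere within $\varepsilon$ of the true one, except with
probability at most $2e^{-2m\varepsilon^2}=2m^{-2}$. So for large $m$
both events occur with probability at least $\frac14m^{-3/2}$. In that
case the supply vector
\[
b':=(b_1+b_2,\,b_3,\ldots,b_{m+1})\in\RR^m
\]
is almost surely generic and satisfies
$|b'_i-(m+1-2i)/m|\le2\varepsilon+2/m$. Adding the arc $(1,2)$ to a
feasible tree for $b'$ on the vertices $2,\ldots,m+1$ gives a feasible
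tree for $b$. Thus $N(b)\ge N(b')\ge e^{-O(m\varepsilon)}N_m$ by
Lemma~\ref{lem:stable}, and the first inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Let $i,j\ge1$ and $0\le s\le\frac12$. The second equation of
\eqref{eq:sys} gives $f_i(s)\ge J_i$. The first then gives
$h_{j+1}(s)\ge f_j(s)\ge J_j$ and
$h_{i+j+2}(s)\ge(f_i*h_{j+1})(s)\ge sJ_iJ_j$. Hence all $J_m$ with
$m\ge1$ are positive, and $J_{i+j+2}\ge J_iJ_j/8$. So the sequence
$J_{m-2}/8$ $(m\ge3)$ is supermultiplicative, and
$\Lambda:=\lim J_m^{1/m}$ exists in $(0,\infty]$ by Fekete's lemma.
Lemma~\ref{lem:compare} and $N_d\le d^{d-2}$ show that $\Lambda$ is
finite and that
\[
\lim_{m\to\infty}\|h_m\|^{1/m}=\Lambda,\qquad
\lim_{d\to\infty}(N_d/d!)^{1/d}=\Lambda/2.
\]
By Stirling's formula it remains to prove that $z_*=1/\Lambda$.

Let $0<z<1/\Lambda$, so that $\sum\|h_m\|z^m<\infty$. The first two
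equations give $\|f_m\|\le\|h_{m+1}\|$ and $\int_0^1k_m\le f_m(0)$. The
third gives
\[
\sum\|k_m\|z^m\le
z\Bigl(1+\sum\|h_m\|z^m\Bigr)\Bigl(1+\sum f_m(0)z^m\Bigr)<\infty.
\]
Thus the three series converge uniformly to a continuous non-negative
solution, and $z_*\ge1/\Lambda$.

Conversely, suppose that non-negative continuous functions satisfy
\begin{equation}\label{eq:super}
h\ge z\,\Phi_1,\qquad f\ge\Phi_2,\qquad k\ge z\,\Phi_3.
\end{equation}
They dominate the partial sums of order $m$ of the formal solution at
$z$, for every $m$. This follows from monotonicity by induction on $m$,
treating $h$ and $k$ first and then $f$. So $\sum J_mz^m<\infty$ and
$z\le1/\Lambda$. In particular $z_*\le1/\Lambda$.
\end{proof}

By Lemma~\ref{lem:stable}, the value $(\gamma d)^de^{o(d)}$ is attained
by every sequence of generic supply vectors with
$\max_i|b_i-(d+1-2i)/d|\to0$.

\subsection{Bounds for the constant}
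Both bounds in Theorem~\ref{thm:main} (ii) come from one family of test
functions. For $t\in\RR$ let $X_t:=(h^t,f^t,k^t)$, where
\begin{align*}
h^t&:=1.13+0.52s-0.45s^2+t\,(1+1.2s-0.6s^2),\\
f^t&:=3.648-2.56s-0.59s^2+0.5s^3+t\,(3.21-3.63s-0.37s^2+0.79s^3),\\
k^t&:=0.31+1.35s-0.36s^2-0.17s^3+t\,(1.8s-0.4s^2-0.4s^3).
\end{align*}
On $[0,1]$ the three coefficients of $t$ take values in $[0,3.21]$. At
$X_t$, each of the residuals
\[
\Phi_1-3.21\,h^t,\qquad \Phi_2-f^t,\qquad \Phi_3-3.21\,k^t
\]
has the form $R_0+tR_1+t^2R_2$, where the $R_i$ are polynomials in $s$.
To compute them, put $\tilde g(s):=g(1-s)$ and split the integral in
$\Phi_3$ at $u=s$. This gives
\[
\Phi_2(1-y)=(H+H*\tilde k)(y),\qquad
\Phi_3(s)=(H+\tilde H*k)(s)+(\tilde H*\tilde k-H*k)(1-s).
\]
Only the rule $s^i*s^j=\frac{i!\,j!}{(i+j+1)!}s^{i+j+1}$ is then needed.
The result is Table~\ref{tab:res}.

\begin{table}[htbp]
\centering\small
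\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c||r|r|r|r|r|r|r|r|}
\hline
\multicolumn{2}{|c||}{degree}&0&1&2&3&4&5&6&7\\ \hline\hline
&$R_0$&$.0207$&$-.10696$&$.35658$&$-.4913$&$.21168$&$.02185$&$-.00375$&0\\
$\Phi_1$&$R_1$&0&$-.2067$&$1.24845$&$-1.58373$&$.53727$&$.06789$&$-.01093$&0\\
&$R_2$&0&$3.21$&$.111$&$-1.49133$&$.342$&$.0548$&$-.0079$&0\\ \hline
&$R_0$&$.002$&$.02$&$-.07155$&$.13533$&$-.0844$&$.00297$&$.00291$&$-.00018$\\
$\Phi_2$&$R_1$&0&0&$-.17$&$.387$&$-.21883$&$-.00047$&$.01033$&$-.00067$\\
&$R_2$&0&0&$.5$&$.23333$&$-.17333$&$-.014$&$.00933$&$-.00057$\\ \hline
&$R_0$&$.0049$&$-.04039$&$.34515$&$-.56052$&$.25945$&$.02261$&$-.00324$&$-.00018$\\
$\Phi_3$&$R_1$&0&$.0916$&$.358$&$-1.12333$&$.6225$&$.06713$&$-.00787$&$-.00067$\\
&$R_2$&0&$1.76933$&$-.5$&$-1.06$&$.3$&$.05$&$-.004$&$-.00057$\\ \hline
\end{tabular}
\caption{Coefficients of the residuals, in powers of $s$ for $\Phi_1$ and
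$\Phi_3$, and in powers of $y=1-s$ for $\Phi_2$. Entries with fewer than
five decimals are exact, and the others are correct to $10^{-5}$.}
\label{tab:res}
\end{table}

These polynomials in one variable satisfy the following inequalities on
$[0,1]$, with enough slack to absorb the rounding in the table:
\begin{equation}\label{eq:ineq}
\begin{array}{llll}
\Phi_1:&0.004\le R_0\le0.02\,h^0,\quad&|R_1|\le0.1\sqrt s,\quad&R_2\ge2s,\\
\Phi_2:&0.002\le R_0\le0.003\,f^0,\quad&|R_1|\le0.03\,y,&R_2\ge y^2/2,\\
\Phi_3:&0.003\le R_0\le0.03\,k^0,&|R_1|\le0.07\sqrt s,\quad&R_2\ge s/2.
\end{array}
\end{equation}
As a guide for checking, the minima of $R_0$ in the three rows are about
$0.0045$, $0.002$ and $0.0036$, at $s\approx0.84$, $y=0$ and
$s\approx0.07$. The maxima of $R_0/h^0$, $R_0/f^0$ and $R_0/k^0$ are
about $0.018$, $0.0028$ and $0.025$. The maxima of $|R_1|/\sqrt s$,
$|R_1|/y$ and $|R_1|/\sqrt s$ are about $0.076$, $0.022$ and $0.064$.

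\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
The function $\Phi_1$ is linear in $f$, while $\Phi_2$ and $\Phi_3$ do
not involve $f$. By the upper bounds on $R_0$ and
$1.003\cdot3.23<3.24$, the triple $(h^0,1.003f^0,k^0)$ satisfies
\eqref{eq:super} with $z=1/3.24$. As shown above, this implies
$1/z_*=\Lambda\le3.24$.

Now let $z:=1/3.21$, and let $X=(h,f,k)$ be the sum of the formal
solution at $z$, with values in $[0,\infty]$. It satisfies \eqref{eq:sys}
by monotone convergence. We show that $X\ge X_t$ for arbitrarily large
$t$.

\medskip\noindent{\bf Initial step.}
By \eqref{eq:first},
\[
h\ge0.5-0.1s,\qquad f\ge1+y-0.1y^2,\qquad k\ge0.31+0.19s.
\]
For $t=-2/3$, the three components of $3X_t$ are
\begin{gather*}
1.39-0.84s-0.15s^2,\qquad 2.994+2.72y-1.27y^2+0.08y^3,\\
0.93+0.45s-0.28s^2+0.29s^3.
\end{gather*}
Hence $X\ge X_{-2/3}\ge0$.

\medskip\noindent{\bf Induction step.}
Suppose that $t\ge-2/3$ and $X\ge X_t$. Then $X_t\ge0$, so
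$\Phi_i(X)\ge\Phi_i(X_t)$ by monotonicity. By \eqref{eq:ineq}, the three
residuals at $X_t$ are at least
\[
0.004-0.1a+2a^2,\qquad 0.002-0.03a'+\tfrac12a'^2,\qquad
0.003-0.07a+\tfrac12a^2,
\]
where $a=|t|\sqrt s$ and $a'=|t|y$. Each of these quadratics is greater
than $0.0005$ on the whole real line. By \eqref{eq:sys}, every component
of $X$ exceeds that of $X_t$ by at least $0.0005/3.21$. Therefore
$X\ge X_{t+c}$ with $c=0.0005/3.21^2$.

\medskip
Since $c$ does not depend on $t$, we conclude that $h=\infty$ everywhere
on $[0,1]$. Thus $\sum J_mz^m$ diverges, and $\Lambda\ge3.21$. Finally,
$3.21/(2e)>0.590$ and $3.24/(2e)<0.596$.
\end{proof}

Our argument does not determine the subexponential factor in
Theorem~\ref{thm:main}, and we know no closed form for $\gamma$.

\begin{prob}
Is $N_d/(\gamma d)^d$ bounded above and below by powers of $d$?
\end{prob}

\end{document}
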